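\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{lmodern}
\usepackage[a4paper,left=3cm,right=3cm,top=2cm,bottom=4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal deterministic incremental algorithms for countable families of convex functions and of nonexpansive operators in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent \textbf{Abstract.} In this article, we consider finite or countably infinite sums of convex functions with summable Lipschitz constants on an infinite dimensional Hilbert space, having a minimizer of norm at most $R$. We determine, up to absolute constants, the smallest error that a deterministic method can guarantee after $N$ subgradient evaluations of single summands. For the average of $m$ functions with Lipschitz constant $L$, we show that $K$ cyclic passes of a forward-backward algorithm with a linear memory term give an error of at most $LR(1/\sqrt{mK}+1/K)$. For small $\varepsilon/(LR)$, the deterministic complexity turns out to be of order $L^2R^2/\varepsilon^2+mLR/\varepsilon$, whereas the classical deterministic guarantee is $mL^2R^2/\varepsilon^2$. For infinite sums, the rate $N^{-1/2}$ of the stochastic subgradient method can be attained deterministically if and only if the ordered Lipschitz constants are $O(i^{-3/2})$. The same memory term yields a Krasnosel'ski\v{\i}-Mann-type algorithm for an arbitrary countable family of nonexpansive operators with a common fixed point. It converges strongly to the common fixed point with minimum norm, and its bound on the weighted residual is of optimal order among deterministic methods, provided that no operator carries more than half of the weight.

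\section{Introduction}

Throughout, $\mathcal{H}$ denotes a real Hilbert space, $\langle\cdot,\cdot\rangle$ its inner product and $\|\cdot\|$ the associated norm. When a problem in $\mathcal{H}$ is described by a large or infinite family of operators, it is natural to use an \textit{incremental} method, which evaluates one member of the family in each iteration. For nonexpansive operators $T_n:\mathcal{H}\to\mathcal{H}$ with a common fixed point, Bo\c{t} and Meier \cite{BoMe}, building on \cite{BoCsMe}, studied the \textit{Krasnosel'ski\v{\i}-Mann algorithm with Tikhonov regularization}
\begin{align}\label{BM}
x_{n+1}=\beta_nx_n+\lambda_n\big(T_n(\beta_nx_n)-\beta_nx_n\big)\quad\forall n\geq0 .
\end{align}
They proved strong convergence to the common fixed point with minimum norm and deduced a forward-backward algorithm with variable step sizes. Their theorem requires a summability condition on the differences of consecutive operators and an asymptotic condition on the family. Cheval \cite{Ch} later obtained rates for \eqref{BM}, which are of order $1/n$ when the operators are linked by a resolvent-type inequality. Strongly convergent methods are also known for families of unrelated operators (see, for instance, \cite{BC01,CN}). This raises the question of how fast a deterministic incremental method can be for such a family, and of how often it should return to each member.

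The same question arises for nonsmooth convex minimization, where a gap exists already for finite families. Consider the average of $m$ convex and $L$-Lipschitz continuous functions, with a minimizer of norm at most $R$, and let $\kappa:=LR/\varepsilon$, where $\varepsilon$ is the desired accuracy. The cyclic incremental subgradient method needs $O(m\kappa^2)$ subgradients of single summands, while $O(\kappa^2)$ suffice in expectation if the summands are drawn at random (\cite{NB,Be,NY}). The decentralized methods in \cite{LLZ,SBBLM} use only $O(\kappa)$ communication rounds on a fixed network, but still of order $\kappa^2$ subgradients of each summand. In the other direction, the lower bound $\kappa^2$ is classical (\cite{NY}). Woodworth and Srebro \cite{WS} proved the lower bound $m\kappa$ for deterministic methods, and showed that it is attained when the proximal operators of the summands are available. To our knowledge, the gap between $\kappa^2+m\kappa$ and $m\kappa^2$ for deterministic subgradient methods has remained open.

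In this article we treat both problems with one iterative scheme. Let the index set $I$ be $\{1,2,\dots\}$ or a finite initial segment of it. Let $L_1\geq L_2\geq\dots$ be positive numbers indexed by $I$ with $L:=\sum_{i\in I}L_i<+\infty$, and put $L_i:=0$ for $i\notin I$. For $N\geq1$ we define
\begin{align}\label{rate}
\omega(N):=\min_{j\geq1}\Bigg\{\frac1N\Big(\sum_{i\leq j}\sqrt{L_i}\Big)^2+\sum_{i>j}L_i\Bigg\}
\quad\text{and}\quad
\Psi(N):=\frac{L}{\sqrt N}+\omega(N).
\end{align}
Our main result concerns sums $\sum_{i\in I}f_i$ of convex functions with Lipschitz constants $L_i$ and with a minimizer of norm at most $R$. If $\mathcal{H}$ is infinite dimensional, then the best error that a deterministic method can guarantee after $N$ subgradient evaluations is $R\Psi(N)$, up to absolute constants. In particular, for large $\kappa$ the complexity of the finite problem above is of order $\kappa^2+m\kappa$. For nonexpansive operators with a common fixed point of norm at most $R$, we obtain a bound of the same order for the weighted residual $\sum_{i\in I}L_i\|z-T_iz\|$, together with strong convergence and without any condition linking the operators. This bound is optimal in the same sense if $L_1\leq L/2$.

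The upper bounds rest on a memory term which forces the mean of the points at which a given member is evaluated to be close to the mean of all iterates. The individual points may be far apart, so the steps can be as long as those of a stochastic method. The memory term plays the role of the multipliers for consensus constraints in augmented Lagrangian and decentralized methods (\cite{Be15,LLZ,SBBLM}), but it acts on a single sequence of iterates shared by all members. We present the scheme and apply it to nonexpansive operators in Section \ref{sec2}, turn to convex minimization in Section \ref{sec3}, and prove the lower bounds in Section \ref{sec4}.

\section{A strongly convergent Krasnosel'ski\v{\i}-Mann-type algorithm with memory}\label{sec2}

We write $\operatorname{P}_C$ for the projection onto a nonempty closed convex set $C$. For a proper, convex and lower semicontinuous function $\varphi:\mathcal{H}\to\mathbb{R}\cup\{+\infty\}$, the point $p=\operatorname{prox}_\varphi(x)$ is characterized by $x-p\in\partial\varphi(p)$. We need two facts about a nonexpansive operator $T:\mathcal{H}\to\mathcal{H}$ (see \cite[Chapter 4]{BC}). The operator $G:=\frac12(\operatorname{Id}-T)$ satisfies
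\begin{align}\label{firm}
\langle Gx-Gy,x-y\rangle\geq\|Gx-Gy\|^2\quad\forall x,y\in\mathcal{H}.
\end{align}
Moreover, if $x_k$ converges weakly to $x$ and $x_k-Tx_k\to0$, then $x$ belongs to the fixed point set $\operatorname{Fix}T$ (the demiclosedness principle).

Let $m\in I$, let $K_1,\dots,K_m$ be positive integers and let $M:=K_1+\dots+K_m$. The member with index $i\leq m$ will be evaluated $K_i$ times, and the others not at all. We call $i_1,\dots,i_M\in\{1,\dots,m\}$ a \textit{balanced order} if
\begin{align*}
s_{n,i}:=\#\{k\leq n:i_k=i\}-\frac{nK_i}{M}\in(-1,1)\quad\text{for }0\leq n\leq M\text{ and }1\leq i\leq m .
\end{align*}
In this case $s_{0,i}=s_{M,i}=0$, since both numbers are integers. A balanced order always exists. This is trivial for $m=1$. For $m\geq2$, the solution of the chairman assignment problem \cite{T} provides, for any positive frequencies $q_1,\dots,q_m$ with sum one, a sequence in which the number of occurrences of $i$ among the first $n$ terms differs from $nq_i$ by at most $1-\frac1{2m-2}$, for all $i$ and $n$. If all $K_i$ are equal, then the cyclic order is balanced, as is any concatenation of permutations.

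Given a balanced order and positive numbers $c_1,\dots,c_m$, we set $\rho^2:=\sum_{i=1}^mc_i^2$ and define $v_n=(v_{n,0},\dots,v_{n,m})\in\mathbb{R}^{m+1}$ by
\begin{align*}
v_{n,i}:=c_is_{n,i}\quad\text{for }1\leq i\leq m,\qquad v_{n,0}:=\Big(\rho^2-\sum_{i=1}^mv_{n,i}^2\Big)^{1/2}.
\end{align*}
The additional coordinate ensures that the Euclidean norm $|v_n|$ equals $\rho$ for every $n$. For a Tikhonov parameter $\alpha\geq0$ we put
\begin{align*}
d_n:=v_n-v_{n-1}\quad\text{and}\quad\beta_n:=\Big(1+\frac{\alpha}{M}+\frac{|d_n|^2}{2}\Big)^{-1}.
\end{align*}
Let $\varphi$ be proper, convex and lower semicontinuous. Starting from $y_0\in\mathcal{H}$ and $w_{0,i}:=v_{0,i}\,y_0$ for $0\leq i\leq m$, we consider the iterative scheme
\begin{equation}\label{scheme}
(n=1,\dots,M)\quad\left\{\begin{aligned}
x_n&=\operatorname{prox}_{(\beta_n/M)\varphi}\Big(\beta_n\Big(y_{n-1}-\sum_{i=0}^md_{n,i}\,w_{n-1,i}\Big)\Big),\\
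w_{n,i}&=w_{n-1,i}+d_{n,i}\,x_n\quad\text{for }0\leq i\leq m,\\
y_n&=x_n-u_n.
\end{aligned}\right.
\end{equation}
The vector $u_n$ will be obtained by evaluating the member with index $i_n$ at $x_n$. We denote the means of the iterates by
\begin{align*}
z:=\frac1M\sum_{n=1}^Mx_n\quad\text{and}\quad z_i:=\frac1{K_i}\sum_{n:\,i_n=i}x_n\quad\text{for }1\leq i\leq m,
\end{align*}
and call $z$ the \textit{output} of the scheme. All upper bounds in this paper follow from the next inequality.

\begin{lemma}\label{key}
For arbitrary $u_1,\dots,u_M\in\mathcal{H}$ and every $x\in\mathcal{H}$ with $\varphi(x)<+\infty$, the scheme \eqref{scheme} satisfies
\begin{multline}\label{keyineq}
2\big(\varphi(z)-\varphi(x)\big)+\alpha\big(\|z\|^2-\|x\|^2\big)+\sum_{n=1}^M\big(2\langle u_n,x_n-x\rangle-\|u_n\|^2\big)\\
+\sum_{i=1}^mc_i^2K_i^2\|z_i-z\|^2\leq(1+\rho^2)\|y_0-x\|^2.
\end{multline}
\end{lemma}

\begin{proof}
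We set $\varphi_\alpha:=\varphi+\frac\alpha2\|\cdot\|^2$,
\begin{align*}
E_n:=\sum_{i=0}^m\|w_{n,i}-v_{n,i}\,x\|^2\quad\text{and}\quad p_n:=\frac12\sum_{i=0}^md_{n,i}(w_{n,i}+w_{n-1,i}).
\end{align*}
In iteration $n$, the vector $w_{n-1,i}-v_{n-1,i}\,x$ changes by $d_{n,i}(x_n-x)$. Since $|v_n|=|v_{n-1}|$, this gives
\begin{align*}
E_n-E_{n-1}&=\sum_{i=0}^md_{n,i}\big\langle w_{n,i}+w_{n-1,i}-(v_{n,i}+v_{n-1,i})x,\,x_n-x\big\rangle\\
&=2\langle p_n,x_n-x\rangle-\big(|v_n|^2-|v_{n-1}|^2\big)\langle x,x_n-x\rangle=2\langle p_n,x_n-x\rangle .
\end{align*}
Further, $p_n=\sum_{i=0}^md_{n,i}w_{n-1,i}+\frac12|d_n|^2x_n$. By the choice of $\beta_n$, the first line of \eqref{scheme} therefore implies $y_{n-1}-x_n-p_n\in\frac1M\partial\varphi_\alpha(x_n)$. Hence
\begin{align*}
\frac2M\big(\varphi_\alpha(x_n)-\varphi_\alpha(x)\big)+E_n-E_{n-1}&\leq2\langle y_{n-1}-x_n,x_n-x\rangle\\
&\leq\|y_{n-1}-x\|^2-\|x_n-x\|^2 .
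\end{align*}
The last line of \eqref{scheme} yields
\begin{align*}
2\langle u_n,x_n-x\rangle-\|u_n\|^2=\|x_n-x\|^2-\|y_n-x\|^2 .
\end{align*}
We add these two relations, sum over $n$ and use the convexity of $\varphi_\alpha$ to obtain
\begin{align*}
2\big(\varphi_\alpha(z)-\varphi_\alpha(x)\big)+\sum_{n=1}^M\big(2\langle u_n,x_n-x\rangle-\|u_n\|^2\big)+E_M\leq\|y_0-x\|^2+E_0 .
\end{align*}
Here $E_0=\rho^2\|y_0-x\|^2$. For $1\leq i\leq m$ we have $v_{0,i}=v_{M,i}=0$ and
\begin{align*}
w_{M,i}=\sum_{n=1}^Md_{n,i}x_n=c_i\Big(\sum_{n:\,i_n=i}x_n-\frac{K_i}M\sum_{n=1}^Mx_n\Big)=c_iK_i(z_i-z).
\end{align*}
Thus $E_M\geq\sum_{i=1}^mc_i^2K_i^2\|z_i-z\|^2$, which proves \eqref{keyineq}.
\end{proof}

The numbers $K_1,\dots,K_m$ will enter our estimates through
\begin{align}\label{sDt}
\sigma:=\Big(\sum_{i=1}^m\frac{L_i^2}{K_i}\Big)^{1/2},\qquad D:=\sum_{i=1}^m\frac{L_i}{K_i},\qquad\tau:=\sum_{i>m}L_i .
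\end{align}
The expression in braces in \eqref{rate} is nondecreasing in $j$ for $j\geq N$, so the minimum is attained. We also have $\omega(N)\leq L$, $\Psi(N)\leq2\Psi(2N)$ and $\Psi(N)\to0$ as $N\to+\infty$. The following lemma shows how to distribute a budget of $N$ evaluations.

\begin{lemma}\label{alloc}
For every $N\geq1$ and $\theta\in(0,1)$ there exist $m\in I$ and positive integers $K_1,\dots,K_m$ with $M\leq N$ such that
\begin{align*}
\sigma^2\leq\frac{L(L+D)}{(1-\theta)N}\quad\text{and}\quad D+2\tau\leq\frac{2\omega(N)}{\theta}.
\end{align*}
In particular, for $\theta=\frac12$ it holds that $\sigma+D+2\tau\leq4\Psi(N)$.
\end{lemma}

\begin{proof}
Let $j$ attain the minimum in \eqref{rate} and let $\Sigma:=\sum_{i\leq j}\sqrt{L_i}$. For $i\in I$ we define
\begin{align*}
k_i:=(1-\theta)N\frac{L_i}{L}+\begin{cases}\theta N\sqrt{L_i}/\Sigma,&i\leq j,\\0,&i>j.\end{cases}
\end{align*}
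These numbers are positive and nonincreasing, and their sum is $N$. If $k_1\geq1$, let $m$ be the last index with $k_m\geq1$ and let $K_i:=\lfloor k_i\rfloor$. Otherwise, let $m:=1$ and $K_1:=1$. In both cases $M\leq N$, $k_i\leq K_i+1\leq2K_i$ for $i\leq m$, and $k_i<1$ for $i>m$. Consequently,
\begin{align*}
\sigma^2&\leq\sum_{i=1}^m\frac{L_i^2}{k_i}\Big(1+\frac1{K_i}\Big)\leq\frac{L(L+D)}{(1-\theta)N},\\
D+2\tau&\leq2\sum_{i\in I}L_i\min\Big\{1,\frac1{k_i}\Big\}\leq\frac{2\Sigma^2}{\theta N}+2\sum_{i>j}L_i\leq\frac{2\omega(N)}\theta .
\end{align*}
The last statement follows from $D\leq L$.
\end{proof}

\begin{theorem}\label{thmKM}
Let $T_i:\mathcal{H}\to\mathcal{H}$, $i\in I$, be nonexpansive operators such that $S:=\bigcap_{i\in I}\operatorname{Fix}T_i\neq\emptyset$, and let $\bar x:=\operatorname{P}_S(0)$. For $N\geq1$, take $K_1,\dots,K_m$ from Lemma \ref{alloc} with $\theta=\frac12$, and a balanced order. Denote by $\mathcal{A}_N(y_0)$ the output of \eqref{scheme} with $\varphi=0$, $\alpha=6$, $c_i^2=L_i/(K_iD)$ and
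\begin{align}\label{KM}
y_n=x_n+\frac{\lambda_{i_n}}2\big(T_{i_n}x_n-x_n\big),\quad\text{where }\lambda_i:=\min\Big\{1,\frac{L_i}D\Big\}.
\end{align}
Then the following statements hold:\\[3pt]
(i) if $\|\bar x\|\leq R$ and $\|y_0\|\leq2R$, then $z=\mathcal{A}_N(y_0)$ satisfies $\|z\|\leq2R$ and
\begin{align*}
\sum_{i\in I}L_i\|z-T_iz\|\leq116\,R\,\Psi(N);
\end{align*}
(ii) for every $z^0\in\mathcal{H}$, the sequence defined by $z^{k+1}:=\mathcal{A}_{2^k}(z^k)$ for $k\geq0$ converges strongly to $\bar x$.
\end{theorem}

\begin{proof}
(i) We set $G_i:=\frac12(\operatorname{Id}-T_i)$ and $g_n:=G_{i_n}x_n$, so that $u_n=\lambda_{i_n}g_n$. We also set
\begin{align*}
a_i:=\lambda_iK_i,\qquad A:=\sum_{n=1}^M\lambda_{i_n}\|g_n\|^2,\qquad B:=\sum_{i=1}^ma_i\|z_i-z\|^2 .
\end{align*}
Note that $\rho=1$, $a_i\leq c_i^2K_i^2$ and $\sum_n\|u_n\|^2\leq A$.

First, we apply Lemma \ref{key} with $x=\bar x$. Since $\langle g_n,x_n-\bar x\rangle\geq\|g_n\|^2$ by \eqref{firm}, we get
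\begin{align}\label{atsol}
6\big(\|z\|^2-\|\bar x\|^2\big)+A+B\leq2\|y_0-\bar x\|^2 .
\end{align}
The right-hand side is at most $18R^2$. Hence $\|z\|\leq2R$ and $A+B\leq24R^2$.

Next, we apply Lemma \ref{key} with $x=z$, which gives
\begin{align}\label{atz}
2\sum_{n=1}^M\langle u_n,x_n-z\rangle\leq2\|y_0-z\|^2+A-B\leq32R^2+A-B .
\end{align}
On the other hand, for $i=i_n$ it follows from \eqref{firm} that
\begin{align*}
2\langle g_n,x_n-z\rangle&\geq2\langle G_iz,x_n-z\rangle+2\|g_n-G_iz\|^2\\
&\geq2\langle G_iz,x_n-z\rangle+\|G_iz\|^2-2\|g_n\|^2 .
\end{align*}
Multiplying by $\lambda_{i_n}$ and summing over $n$, we obtain
\begin{align*}
2\sum_{n=1}^M\langle u_n,x_n-z\rangle&\geq\sum_{i=1}^ma_i\big(2\langle G_iz,z_i-z\rangle+\|G_iz\|^2\big)-2A\\
&\geq\frac12\sum_{i=1}^ma_i\|G_iz\|^2-2B-2A .
\end{align*}
Together with \eqref{atz}, this shows that
\begin{align*}
\sum_{i=1}^ma_i\|z-T_iz\|^2\leq8\big(32R^2+3A+B\big)\leq832R^2\leq(29R)^2 .
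\end{align*}
Since $1/\lambda_i\leq1+D/L_i$, we have $\sum_{i=1}^mL_i^2/a_i\leq\sigma^2+D^2$. We use the Cauchy-Schwarz inequality for the indices $i\leq m$, and the bound $\|z-T_iz\|\leq2\|z-\bar x\|\leq6R$ for the others. By Lemma \ref{alloc},
\begin{align*}
\sum_{i\in I}L_i\|z-T_iz\|\leq29R(\sigma+D)+6R\tau\leq116\,R\,\Psi(N).
\end{align*}

(ii) Let $R:=\max\{\|\bar x\|,\|z^0\|\}$. By (i), we have $\|z^k\|\leq2R$ for all $k$, and $z^k-T_iz^k\to0$ for every $i\in I$. By demiclosedness, all weak cluster points of $(z^k)_{k\geq0}$ lie in $S$. Since $\langle-\bar x,y-\bar x\rangle\leq0$ for all $y\in S$, it follows that $\limsup_k\langle-\bar x,z^k-\bar x\rangle\leq0$. Inequality \eqref{atsol} yields
\begin{align*}
\|z^{k+1}-\bar x\|^2\leq\frac13\|z^k-\bar x\|^2+2\langle-\bar x,z^{k+1}-\bar x\rangle\quad\forall k\geq0 .
\end{align*}
Thus the finite number $\limsup_k\|z^k-\bar x\|^2$ is at most one third of itself, and so it is zero.
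\end{proof}

\begin{remark}\upshape
(i) The computation of $z^k$, $k\geq1$, takes fewer than $2^k$ operator evaluations in total, and its weighted residual is at most $232\max\{\|\bar x\|,\|z^0\|\}\Psi(2^k)$. The algorithm needs neither a bound on $\|\bar x\|$ nor a final budget. The argument for statement (ii) is the usual one for Tikhonov-type methods (see \cite{X,BoMe}).

(ii) One iteration of \eqref{scheme} requires only a bounded number of vector operations. Indeed, for $i\geq1$ we have $w_{n,i}=c_i(X_{n,i}-K_iX_n/M)$, where $X_n:=x_1+\dots+x_n$ and $X_{n,i}$ is the part of this sum with $i_k=i$. Moreover,
\begin{align*}
\sum_{i=1}^md_{n,i}w_{n-1,i}=c_{i_n}w_{n-1,i_n}-\frac1M\sum_{i=1}^mc_iK_iw_{n-1,i},
\end{align*}
and the last sum is updated by adding a multiple of $x_n$. It suffices to store $m+O(1)$ vectors.

(iii) Let $A_i$ be maximally monotone, let $B_i$ be $\nu_i$-cocoercive and let $\gamma_i\in(0,2\nu_i]$. Applied to $T_i=(\operatorname{Id}+\gamma_iA_i)^{-1}(\operatorname{Id}-\gamma_iB_i)$, Theorem \ref{thmKM} gives strong convergence to the common zero with minimum norm of the operators $A_i+B_i$, whenever a common zero exists.
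\end{remark}

\section{An incremental forward-backward algorithm with memory}\label{sec3}

In this section we apply the scheme \eqref{scheme} to the problem
\begin{align}\label{P}
\min_{x\in\mathcal{H}}\Big\{F(x):=h(x)+\sum_{i\in I}f_i(x)\Big\}.
\end{align}
We assume that $h:\mathcal{H}\to\mathbb{R}\cup\{+\infty\}$ is proper, convex and lower semicontinuous, that $f_i:\mathcal{H}\to\mathbb{R}$ is convex and $L_i$-Lipschitz continuous for every $i\in I$, and that $\sum_{i\in I}|f_i(0)|<+\infty$. Then $F$ is proper, convex and lower semicontinuous. At every point, $f_i$ has subgradients, all of norm at most $L_i$. The functions $f_i$ need not have a common minimizer.

\begin{theorem}\label{thmFB}
Let $R>0$, $\mu\geq0$ and $m\in I$. Let $K_1,\dots,K_m$ be positive integers, let $\sigma$, $D$ and $\tau$ be as in \eqref{sDt}, and let $\gamma:=R/\sigma$. Consider the scheme \eqref{scheme} for a balanced order, with $y_0=0$, $\varphi=\gamma h$, $\alpha=\gamma\mu$, $c_i^2=L_i/(K_i\sigma)$ and
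\begin{align}\label{FB}
y_n=x_n-\frac{\gamma}{K_{i_n}}\,g_n,\quad\text{where }g_n\in\partial f_{i_n}(x_n)\text{ is arbitrary}.
\end{align}
Then its output satisfies, for every $x\in\mathcal{H}$ with $h(x)<+\infty$,
\begin{align}\label{FBbound}
F(z)-F(x)+\frac\mu2\big(\|z\|^2-\|x\|^2\big)\leq(\sigma+D)\frac{\|x\|^2+R^2}{2R}+\tau\|z-x\| .
\end{align}
In particular, if $F$ has a minimizer of norm at most $R$ and $\mu=\tau/R$, then
\begin{align}\label{FBrate}
F(z)-\min F\leq R(\sigma+D+2\tau).
\end{align}
For the numbers $K_i$ from Lemma \ref{alloc} with $\theta=\frac12$, at most $N$ subgradients are evaluated and the right-hand side of \eqref{FBrate} is at most $4R\Psi(N)$.
\end{theorem}

\begin{proof}
We have $u_n=\gamma g_n/K_{i_n}$, so that $\sum_n\|u_n\|^2\leq\gamma^2\sigma^2=R^2$. Moreover, $\rho^2=D/\sigma$. The subgradient inequality, the convexity and the Lipschitz continuity of $f_i$ give
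\begin{align*}
\sum_{n:\,i_n=i}\langle u_n,x_n-x\rangle\geq\gamma\big(f_i(z_i)-f_i(x)\big)\geq\gamma\big(f_i(z)-f_i(x)\big)-\gamma L_i\|z_i-z\|
\end{align*}
for $1\leq i\leq m$. The last term is absorbed by the contribution of the memory, because
\begin{align*}
\sum_{i=1}^m\Big(2\gamma L_i\|z_i-z\|-c_i^2K_i^2\|z_i-z\|^2\Big)\leq\sum_{i=1}^m\frac{\gamma^2L_i^2}{c_i^2K_i^2}=\gamma^2\sigma D=\frac{D}{\sigma}R^2 .
\end{align*}
With $F_m:=h+\sum_{i=1}^mf_i$, Lemma \ref{key} therefore yields
\begin{align*}
2\gamma\big(F_m(z)-F_m(x)\big)+\gamma\mu\big(\|z\|^2-\|x\|^2\big)\leq\Big(1+\frac D\sigma\Big)\big(\|x\|^2+R^2\big).
\end{align*}
Dividing by $2\gamma$ and adding $\sum_{i>m}(f_i(z)-f_i(x))\leq\tau\|z-x\|$, we obtain \eqref{FBbound}. If $\|x\|\leq R$ and $\mu=\tau/R$, then
\begin{align*}
\tau\|z-x\|+\frac\mu2\big(\|x\|^2-\|z\|^2\big)\leq\frac32\tau R+\tau\Big(\|z\|-\frac{\|z\|^2}{2R}\Big)\leq2\tau R .
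\end{align*}
This proves \eqref{FBrate}, and the last statement follows from Lemma \ref{alloc}.
\end{proof}

The case of a finite average is obtained for $L_i=L/m$ and $K_i=K$. Then $\sigma=L/\sqrt{mK}$, $D=L/K$ and $\tau=0$, and \eqref{FBrate} reads as follows.

\begin{corollary}\label{corcyc}
Let $F=h+\frac1m\sum_{i=1}^m\psi_i$, where the functions $\psi_i:\mathcal{H}\to\mathbb{R}$ are convex and $L$-Lipschitz continuous, and suppose that $F$ has a minimizer of norm at most $R$. Consider the algorithm of Theorem \ref{thmFB} for $f_i=\psi_i/m$ and $\mu=0$, with $K$ passes through the summands in cyclic order, or in an arbitrary order within each pass. Then
\begin{align*}
F(z)-\min F\leq LR\Big(\frac1{\sqrt{mK}}+\frac1K\Big).
\end{align*}
\end{corollary}

A slightly larger Tikhonov parameter enforces strong convergence. The price is a factor in the rate which may grow arbitrarily slowly.

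\begin{corollary}\label{corstrong}
Suppose that \eqref{P} has a solution. Let $R>0$ be arbitrary and let $(\mu_N)_{N\geq1}$ be positive numbers with $\mu_N\to0$ and $\Psi(N)/\mu_N\to0$. Denote by $z^N$ the output in Theorem \ref{thmFB} for $\mu=\mu_N$ and the numbers $K_i$ from Lemma \ref{alloc} with $\theta=\frac12$. Then $F(z^N)-\min F=O(\mu_N)$, and $(z^N)_{N\geq1}$ converges strongly to $\bar x:=\operatorname{P}_{\operatorname{argmin}F}(0)$.
\end{corollary}

\begin{proof}
By \eqref{FBbound} and Lemma \ref{alloc}, there is a constant $C$ independent of $N$ such that
\begin{align*}
F(z^N)-\min F+\frac{\mu_N}2\big(\|z^N\|^2-\|\bar x\|^2\big)\leq C\Psi(N)\big(1+\|z^N\|\big).
\end{align*}
After division by $\mu_N$, this shows that $(z^N)_{N\geq1}$ is bounded, that $\limsup_N\|z^N\|\leq\|\bar x\|$ and that $F(z^N)-\min F=O(\mu_N)$. By weak lower semicontinuity, every weak cluster point is a minimizer of norm at most $\|\bar x\|$, and hence equals $\bar x$. Weak convergence and the bound on the norms imply strong convergence.
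\end{proof}

\begin{remark}\upshape
(i) Without the memory term and for $\mu=0$, the algorithm is the incremental proximal-subgradient method of \cite{NB,Be}, and the telescoping of the distances in Lemma \ref{key} is the classical one. The improvement comes from the last sum on the left-hand side of \eqref{keyineq}.

(ii) In Corollary \ref{corcyc}, the step size applied to a subgradient of $\psi_i$ is $R/(L\sqrt{mK})$. This is the usual step size of the stochastic subgradient method with $mK$ iterations. It exceeds the one prescribed by the classical analysis of the cyclic method by a factor of order $\sqrt m$.
\end{remark}

\section{Lower complexity bounds}\label{sec4}

In this section $\mathcal{H}$ is infinite dimensional, and $(L_i)_{i\in I}$ and $R>0$ are fixed. A \textit{deterministic method with $N$ evaluations} chooses, for $t=1,\dots,N$, an index $i_t\in I$ and a point $x_t\in\mathcal{H}$ as arbitrary functions of the previous answers. It then returns a point $z\in\mathcal{H}$, which is an arbitrary function of all answers. We consider two problem classes.

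In the first one, an instance is a problem \eqref{P} with $h=0$ and with a minimizer of norm at most $R$, together with a selection of subgradients. The answer to $(i,x)$ consists of $f_i(x)$ and the selected element of $\partial f_i(x)$, and the error is $F(z)-\min F$. In the second one, an instance is a family $(T_i)_{i\in I}$ of nonexpansive operators with a common fixed point of norm at most $R$. The answer to $(i,x)$ is $T_ix$, and the error is $\sum_{i\in I}L_i\|z-T_iz\|$. We denote the infimum over all methods of the worst-case error by $\mathcal{E}_{\rm sum}(N)$ and $\mathcal{E}_{\rm fix}(N)$, respectively.

We follow the resisting oracle technique of \cite{NY}, in which the instance is constructed while the method is running. From \cite{WS} we take the idea of linking consecutive coordinates through members of the family which the method has not evaluated in the meantime. For general weights, the members are evaluated at very different frequencies, and all of them have to contribute to the error on one instance. The next lemma makes this possible.

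\subsection{An inequality for piecewise constant approximations}

Let $i_1,\dots,i_N\in I$ be arbitrary and let $Q_i:=\{t:i_t=i\}$. For $i\in I$, we divide $\{0,\dots,N\}$ into intervals, called \textit{$i$-blocks}, by starting a new interval at every $t\in Q_i$. We set $\pi_0=\pi_N:=N$ and $\pi_t:=1$ for $0<t<N$, and equip $\mathbb{R}^{N+1}$ with the norm $\|\xi\|_\pi:=(\sum_{t=0}^N\pi_t\xi_t^2)^{1/2}$. Let $V_i$ be the subspace of vectors which are constant on every $i$-block, and let $\delta_i(\xi)$ be the distance from $\xi$ to $V_i$ in this norm.

\begin{lemma}\label{blocks}
For every $\xi\in\mathbb{R}^{N+1}$ it holds that
\begin{align*}
\sum_{i\in I}L_i\,\delta_i(\xi)\geq\frac{\sqrt N}{64}\Big(\frac{\omega(N)}5-\frac LN\Big)|\xi_N-\xi_0| .
\end{align*}
\end{lemma}

\begin{proof}
We may assume that the right-hand side is positive and that $\xi_0<\xi_N$.

First, we reduce the statement to monotone vectors. Let $P$ be the projection, with respect to $\|\cdot\|_\pi$, onto the cone of nondecreasing vectors. Consider the continuous piecewise affine function which has slope $\xi_t$ on consecutive intervals of lengths $\pi_t$, $t=0,\dots,N$. The entries of $P\xi$ are the slopes of its greatest convex minorant on these intervals (see \cite[Section 1.2]{RWD}). The minorant agrees with the function at both endpoints, so $(P\xi)_0\leq\xi_0$ and $(P\xi)_N\geq\xi_N$. Its kinks are among those of the function, so $P$ maps $V_i$ into itself. As $P$ is nonexpansive, it follows that $\delta_i(P\xi)\leq\delta_i(\xi)$ for all $i$. After replacing $\xi$ by $P\xi$, subtracting a constant and scaling, we may therefore assume that
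\begin{align*}
0=\xi_0\leq\xi_1\leq\dots\leq\xi_N=1 .
\end{align*}

Next, we introduce the maximal slopes
\begin{align*}
\ell_t:=\max\Big\{\frac{\xi_b-\xi_a}{b-a}:0\leq a<t\leq b\leq N\Big\}\quad\text{for }1\leq t\leq N,
\end{align*}
which are positive, and we put $\ell_0=\ell_{N+1}:=1/N$. For $\ell>0$, the set $\{1\leq t\leq N:\ell_t\geq\ell\}$ is covered by intervals $\{a+1,\dots,b\}$ with $b-a\leq(\xi_b-\xi_a)/\ell$. In a minimal subcover, no point lies in more than two intervals, so this set has at most $2/\ell$ elements. Thus the $k$-th largest of $\ell_1,\dots,\ell_N$ is at most $2/k$, and $\sum_{t=1}^N\sqrt{\ell_t}\leq3\sqrt N$. Consequently,
\begin{align}\label{ki}
k_i:=\sqrt N\sum_{t\in Q_i}\sqrt{\ell_t}\qquad\text{satisfies}\qquad\sum_{i\in I}k_i\leq3N .
\end{align}

Now we fix $i\in I$. For an $i$-block $B=\{s,\dots,t-1\}$ we set $\Delta_B:=\xi_{t-1}-\xi_s$ and $\Lambda_B:=\max\{\ell_s,\ell_t\}$. Suppose that $\Delta_B>0$, and consider the sets
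\begin{align*}
B^-:=\{r\in B:\xi_r\leq\xi_s+\Delta_B/4\},\qquad B^+:=\{r\in B:\xi_r\geq\xi_{t-1}-\Delta_B/4\}.
\end{align*}
Let $p\geq1$ be the number of elements of $B^-$. Then $s+p\in B\setminus B^-$, and for $s\geq1$ we get
\begin{align*}
\Delta_B/4<\xi_{s+p}-\xi_{s-1}\leq(p+1)\ell_s\leq2p\ell_s .
\end{align*}
Hence $\sum_{r\in B^-}\pi_r\geq\Delta_B/(8\ell_s)$. This also holds for $s=0$, since $\pi_0=1/\ell_0$. By symmetry, $\sum_{r\in B^+}\pi_r\geq\Delta_B/(8\ell_t)$. Every real number is at distance at least $\Delta_B/4$ from all values of $\xi$ on one of these two sets. Summing over the $i$-blocks, we obtain
\begin{align*}
\delta_i(\xi)^2\geq\frac1{128}\sum_B\frac{\Delta_B^3}{\Lambda_B}.
\end{align*}
We also have $\sum_B\sqrt{\Lambda_B}\leq2(1+k_i)/\sqrt N$. By H\"older's inequality,
\begin{align}\label{holder}
\Big(\sum_B\Delta_B\Big)^3\leq\Big(\sum_B\frac{\Delta_B^3}{\Lambda_B}\Big)\Big(\sum_B\sqrt{\Lambda_B}\Big)^2\leq\frac{512(1+k_i)^2}{N}\,\delta_i(\xi)^2 .
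\end{align}
Here $\sum_B\Delta_B=1-\sum_{t\in Q_i}(\xi_t-\xi_{t-1})$. Since the sets $Q_i$ are disjoint, there is an index $i^*$ such that this quantity is at least $\frac12$ for all $i\neq i^*$. Thus \eqref{holder} gives
\begin{align}\label{deltai}
\delta_i(\xi)\geq\frac{\sqrt N}{64(1+k_i)}\quad\forall i\neq i^* .
\end{align}

Finally, we increase $k_{i^*}$ by $N$. Then $L_{i^*}/(1+k_{i^*})\leq L/N$, and $\sum_ik_i\leq4N$ by \eqref{ki}. In view of \eqref{deltai}, it remains to show that $\sum_{i\in I}L_i/(1+k_i)\geq\omega(N)/5$. Only finitely many $k_i$ are nonzero, and arranging them in nonincreasing order does not increase this sum. After doing so, let $j$ be the number of indices with $k_i\geq4$. The Cauchy-Schwarz inequality yields
\begin{align*}
\sum_{i\in I}\frac{L_i}{1+k_i}\geq\frac45\sum_{i\leq j}\frac{L_i}{k_i}+\frac15\sum_{i>j}L_i\geq\frac1{5N}\Big(\sum_{i\leq j}\sqrt{L_i}\Big)^2+\frac15\sum_{i>j}L_i\geq\frac{\omega(N)}5,
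\end{align*}
where for $j=0$ we use $\omega(N)\leq L$.
\end{proof}

\subsection{The optimal rates}

\begin{theorem}\label{thmopt}
Let $\mathcal{H}$ be infinite dimensional and let $N\geq1$. Then the following statements hold:\\[3pt]
(i) $\mathcal{E}_{\rm sum}(N)\geq LR/\sqrt{N+1}$ and
\begin{align*}
\frac{1}{1200}\,R\,\Psi(N)\leq\mathcal{E}_{\rm sum}(N)\leq4\,R\,\Psi(N);
\end{align*}
(ii) if $L_1\leq L/2$, then
\begin{align*}
\frac{1}{1200}\,R\,\Psi(N)\leq\mathcal{E}_{\rm fix}(N)\leq116\,R\,\Psi(N).
\end{align*}
\end{theorem}

\begin{proof}
The upper bounds are contained in Theorem \ref{thmFB} and in Theorem \ref{thmKM}(i) with $y_0=0$. For the lower bounds, we fix a deterministic method and construct three instances. In each construction, the answer in step $t$ depends only on data that have been fixed by then. By induction on $t$, the method therefore produces the same queries and the same output on the completed instance.

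First, we show that both $\mathcal{E}=\mathcal{E}_{\rm sum}$ and $\mathcal{E}=\mathcal{E}_{\rm fix}$ satisfy
\begin{align}\label{low1}
\mathcal{E}(N)\geq\frac{R}{128\sqrt3}\Big(\frac{\omega(N)}5-\frac LN\Big).
\end{align}
We choose orthonormal vectors $e_0,\dots,e_N$ successively. The vector $e_0$ is arbitrary. For $1\leq t<N$, the vector $e_t$ is chosen after the $t$-th answer, orthogonal to $x_1,\dots,x_t$. The vector $e_N$ is chosen at the end, orthogonal to $x_1,\dots,x_N$ and to $z$. We put $\xi_t(x):=\langle x,e_t\rangle/\sqrt{\pi_t}$ and $b:=R/\sqrt3$. With the blocks defined by the indices $i_1,\dots,i_N$ that the method selects, we set
\begin{align*}
C_i:=\{x\in\mathcal{H}:\xi(x)\in V_i,\ \langle x,e_0\rangle=b\},\qquad T_i:=\operatorname{P}_{C_i},\qquad f_i:=L_i\operatorname{dist}(\cdot,C_i).
\end{align*}
All these closed affine subspaces contain the point $bN^{-1/2}\sum_{t=0}^N\sqrt{\pi_t}\,e_t$. Its norm is at most $R$, because $\sum_t\pi_t=3N-1$. As subgradient of $f_i$ we select $L_i(x-T_ix)/\|x-T_ix\|$ for $x\notin C_i$, and $0$ for $x\in C_i$. In both problem classes, the answer to $(i,x)$ is then determined by $T_ix$, and the error is $\sum_iL_i\operatorname{dist}(z,C_i)$.

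The projection $T_i$ acts separately on the subspaces $\operatorname{span}\{e_s:s\in B\}$ for the $i$-blocks $B$, and as the identity on their orthogonal complement. For $0\notin B$ its action is linear. If $i=i_t$, then a new $i$-block starts at $t$, and $x_t$ is orthogonal to $e_s$ for all $s\geq t$. Hence $T_{i_t}x_t$ depends only on $x_t$, on $i_1,\dots,i_t$ and on $e_0,\dots,e_{t-1}$, as required.

Let $\eta:=\frac1{64}(\omega(N)/5-L/N)$. We have $\eta\leq L$, and we may assume that $\eta>0$. Since $\operatorname{dist}(z,C_i)\geq\max\{\delta_i(\xi(z)),|\langle z,e_0\rangle-b|\}$ and $\xi_N(z)=0$, Lemma \ref{blocks} gives
\begin{align*}
\sum_{i\in I}L_i\operatorname{dist}(z,C_i)\geq\frac\eta2|\langle z,e_0\rangle|+\frac L2|\langle z,e_0\rangle-b|\geq\frac{\eta b}2 .
\end{align*}
This proves \eqref{low1}.

Next, we recall the classical argument (\cite{NY,DT}) for
\begin{align}\label{low2}
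\mathcal{E}_{\rm sum}(N)\geq\frac{LR}{\sqrt{N+1}}.
\end{align}
We write $x_{N+1}:=z$ and choose orthonormal vectors $e_1,\dots,e_{N+1}$, where $e_t$ is chosen as soon as $x_t$ is known and is orthogonal to $x_1,\dots,x_t$. Let $f_i:=L_i\psi$, where
\begin{align*}
\psi(x):=\max\Big\{-\frac R{\sqrt{N+1}},\ \max_{1\leq s\leq N+1}\langle x,e_s\rangle\Big\}.
\end{align*}
Then $\psi(x_t)=\max_{s\leq t}\langle x_t,e_s\rangle\geq0$. As subgradient of $f_i$ at $x_t$ we select $L_ie_s$ with the smallest maximizing index $s$, which satisfies $s\leq t$. The function $\psi$ attains its minimum $-R/\sqrt{N+1}$ at the point $-R(N+1)^{-1/2}\sum_se_s$ of norm $R$. This proves \eqref{low2}.

For the operators, we assume that $L_1\leq L/2$ and prove that
\begin{align}\label{low3}
\mathcal{E}_{\rm fix}(N)\geq\frac{LR}{5\sqrt N}.
\end{align}
We start from a damped shift, as in the lower bounds for a single contraction (see \cite{PR}). We choose orthonormal vectors $e_0,\dots,e_{2N}$. The vector $e_0$ is arbitrary. For $1\leq t\leq N$, the vector $e_t$ is chosen as soon as $x_t$ is known and is orthogonal to $x_1,\dots,x_t$. The remaining vectors are orthogonal to $x_1,\dots,x_N$ and to $z$. Let $q:=(1-\frac1{2N})^{1/2}$ and $x^*:=a\sum_{s=1}^{2N}q^{s-1}e_s$, where $a>0$ is such that $\|x^*\|=R$. We define
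\begin{align*}
T^{\pm}x:=ae_1+q\sum_{s=1}^{2N-1}\langle x,e_s\rangle e_{s+1}\pm\sqrt{1-q^2}\,\|x-x^*\|\,e_0 .
\end{align*}
Both operators fix $x^*$. They are nonexpansive, since the last term is orthogonal to the others and $q^2+(1-q^2)=1$. As $\|x_t-x^*\|^2=\|x_t\|^2-2\langle x_t,x^*\rangle+R^2$, the values $T^\pm x_t$ depend only on $x_t$ and $e_0,\dots,e_t$. Bernoulli's inequality gives $q^{2N}\geq\frac12$, and therefore
\begin{align*}
\|z-x^*\|^2\geq a^2\sum_{s=N+1}^{2N}q^{2s-2}=\frac{q^{2N}}{1+q^{2N}}R^2\geq\frac{R^2}3 .
\end{align*}
It follows that
\begin{align*}
\|z-T^+z\|+\|z-T^-z\|\geq\|T^+z-T^-z\|\geq\frac{2R}{\sqrt{6N}} .
\end{align*}
We set $T_i:=T^+$ for odd $i$ and $T_i:=T^-$ for even $i$. Since the weights are nonincreasing, each of these two groups has total weight at least $(L-L_1)/2\geq L/4$. This proves \eqref{low3}.

In both cases we now have $LR/\sqrt N\leq5\,\mathcal{E}(N)$, while \eqref{low1} gives $R\,\omega(N)\leq1110\,\mathcal{E}(N)+5LR/N$. Hence
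\begin{align*}
R\,\Psi(N)\leq1110\,\mathcal{E}(N)+\frac{6LR}{\sqrt N}\leq1140\,\mathcal{E}(N),
\end{align*}
which completes the proof.
\end{proof}

The following result closes the gap for finite averages described in the introduction.

\begin{corollary}\label{corfinite}
Let $\mathcal{H}$ be infinite dimensional, let $I=\{1,\dots,m\}$ and $L_i=L/m$, and let $\varepsilon>0$ be such that $\kappa:=LR/\varepsilon\geq5000$. Then the smallest $N$ with $\mathcal{E}_{\rm sum}(N)\leq\varepsilon$ satisfies
\begin{align*}
c\,(\kappa^2+m\kappa)\leq N\leq4\kappa^2+3m\kappa,
\end{align*}
where $c>0$ is an absolute constant.
\end{corollary}

\begin{proof}
The upper bound follows from Corollary \ref{corcyc} with $K=\lceil\max\{4\kappa^2/m,2\kappa\}\rceil$. By distinguishing the cases $j\geq m/2$ and $j<m/2$ in \eqref{rate}, we see that $\omega(N)\geq\frac L4\min\{1,m/N\}$. If $\mathcal{E}_{\rm sum}(N)\leq\varepsilon$, then Theorem \ref{thmopt} gives $\Psi(N)\leq1200L/\kappa<L/4$. Hence $N\geq(\kappa/1200)^2$ and $N\geq m\kappa/4800$.
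\end{proof}

The stochastic subgradient method which draws the index $i$ with probability $L_i/L$ has expected error at most $LR/\sqrt N$, for every summable sequence $(L_i)_{i\in I}$. We can now decide when this rate is attainable without randomization.

\begin{corollary}\label{corinfinite}
Let $\mathcal{H}$ be infinite dimensional. Then, as $N\to+\infty$:\\[3pt]
(i) $\mathcal{E}_{\rm sum}(N)=O(N^{-1/2})$ if and only if $L_i=O(i^{-3/2})$;\\
(ii) if $L_i=o(i^{-3/2})$, in particular if $I$ is finite, then $\mathcal{E}_{\rm sum}(N)=(1+o(1))LR/\sqrt N$;\\
(iii) if $L_i=i^{-a}$ for all $i\geq1$, with $1<a\leq\frac32$, then $\mathcal{E}_{\rm sum}(N)$ is of exact order $N^{1-a}$.
\end{corollary}

\begin{proof}
By distinguishing the cases $j\geq N$ and $j<N$ in \eqref{rate}, and by taking $j=N$, respectively, we obtain
\begin{align*}
NL_{2N}\leq\omega(N)\leq\frac1N\Big(\sum_{i\leq N}\sqrt{L_i}\Big)^2+\sum_{i>N}L_i .
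\end{align*}
Since $(L_i)$ is nonincreasing, statements (i) and (iii) follow from Theorem \ref{thmopt}. Under the assumption of (ii), the right-hand side is $o(N^{-1/2})$. Then \eqref{FBrate} and Lemma \ref{alloc} give $\limsup_N\sqrt N\,\mathcal{E}_{\rm sum}(N)\leq LR/\sqrt{1-\theta}$ for every $\theta\in(0,1)$. We let $\theta\to0$ and use \eqref{low2}.
\end{proof}

\begin{remark}\upshape
(i) In the instance used for \eqref{low2}, every answer determines the value and a subgradient of the whole sum. Hence Corollary \ref{corinfinite}(ii) says that, for $L_i=o(i^{-3/2})$, a subgradient of one summand is asymptotically as useful in the worst case as a subgradient of the entire series, including the leading constant.

(ii) The proximal operator of a multiple of $\operatorname{dist}(\cdot,C_i)$ at $x$ is determined by $\operatorname{P}_{C_i}(x)$. The bound \eqref{low1} therefore remains valid for methods which may also evaluate proximal operators of single summands.

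(iii) The lower bounds concern deterministic methods and guarantees that are independent of the dimension. We have not tried to optimize the numerical constants in Theorems \ref{thmKM} and \ref{thmopt}.
\end{remark}

\end{document}
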